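# A Counterexample and a Short Exactness Proof for Convex Relaxations of Energy-Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the theorem of Heuts and Donkers that five requirements make the convex relaxation of a vehicle power network exact. We first show, with two converters and one node, that the theorem is false as stated. We then prove its conclusion when no converter output is connected to an energy-conserving node. The proof takes a few lines and needs no duality, constraint qualification or rank condition. The added requirement is sharp: every admissible network that violates it has an instance with a relaxation gap. Finally, we give an exactness criterion for arbitrary networks and treat an eco-driving problem and a hybrid vehicle.

## I. Introduction

Eco-driving and vehicle energy management lead to optimal control problems with linear storage dynamics and nonlinear models of energy conversion. Replacing the converter equations by inequalities often gives a convex program. Its solution is useful only if the relaxation is exact, that is, if the equations can be restored at no extra cost.

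Exactness has been studied for several classes of converters. Monotone component models are used in [2], and conditions for electrified vehicles are given in [3]. Power networks with quadratic converters are considered in [4], [5], and hyperbolic constraints in [6]. Heuts and Donkers [1] place these models in one framework. Their main result, Theorem 5, asserts exactness under five requirements. Its proof establishes a constraint qualification by a block-matrix computation and then examines the multipliers of the dual problem.

A more elementary way to prove exactness is to lower a variable until its constraint becomes active. This argument appears in [7, Exercise 4.6] and, for geometric programs, in [8]. A related perturbation is used for optimal power flow in [9], and a recovery step for storage dispatch in [10]. Our exactness proof adapts this known argument, and we claim no novelty for the idea.

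In this paper, we determine the networks for which [1, Theorem 5] is true. We do not prove the theorem in its printed generality, because it has a counterexample. We prove its conclusion under one additional requirement on the network, while dropping two of the original five, and we show that no weaker requirement on the network suffices. We are not aware of an earlier record of the counterexample or of this characterization. All proofs are self-contained, and references to [1] concern its arXiv text.

Section II recalls the model and gives three examples. Section III contains the counterexample, the exactness proof and its converse. Section IV returns to the vehicle examples, and Section V concludes.

## II. Modelling Framework

This section describes the power network of [1], the associated optimal control problem, and the examples used later.

### A. General Description

The network has subsystems $m\in\{1,\dots,M\}$ and nodes $j\in\{1,\dots,J\}$. At time $k\in\{0,\dots,K-1\}$, subsystem $m$ has a buffer state $x_{m,k}$, an input $u_{m,k}$ and a scalar converter output $y_{m,k}$. Stacking over $m$ gives $x_k$, $u_k$ and $y_k$.

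A node is *dissipative* if it can discard energy, as a brake does, and *conservative* otherwise. The discarded energy $s_k$ therefore lies in

$$
\mathcal S=\{s\in\mathbb R^J:\ s\geqslant0,\ \ s_j=0\text{ for every conservative node } j\}.
$$

We write $e_i$ for the $i$-th unit vector.

### B. Optimal Control Problem

Given an initial state $x_0$, disturbances $f_k$ and loads $v_k$, the problem is

$$\min\ \sum_k a^\top u_k+b^\top y_k \tag{1a}$$

subject to, for all $m$ and $k$,

$$h_m(x_{m,k},u_{m,k},y_{m,k})=0, \tag{1b}$$

$$x_{k+1}=Ax_k+Bu_k+f_k, \tag{1c}$$

$$Ex_k+Fu_k+Gy_k+s_k=v_k,\qquad s_k\in\mathcal S, \tag{1d}$$

$$\underline x\leqslant x_k\leqslant\overline x,\qquad \underline u\leqslant u_k\leqslant\overline u. \tag{1e}$$

The outputs have no bounds of their own, and each $h_m$ is twice differentiable and defined for all real values of its output. The output of converter $m$ is *connected* to node $j$ if $G_{jm}\neq0$. By *the network* we mean $A,B,E,F,G,b$ together with the node types.

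### C. Examples

The first two examples come from [1]. The third will be the counterexample.

**Example 1 (eco-driving).** Let $x_{\rm kin}$ be the kinetic energy, $u_{\rm v}$ the speed, $u_\ell$ the time per unit distance and $x_\ell$ the elapsed time. With mass $m_e>0$ and step $\delta>0$, they satisfy

$$
\begin{aligned}
&y_{{\rm v},k}=\tfrac12m_eu_{{\rm v},k}^2, && y_{{\rm v},k}-x_{{\rm kin},k}=0,\\
&y_{\ell,k}=1/u_{\ell,k}, && y_{\ell,k}-u_{{\rm v},k}=0,\\
&x_{\ell,k+1}=x_{\ell,k}+\delta u_{\ell,k}, && x_{\ell,0}=0,\quad 0\leqslant x_{\ell,k}\leqslant T_{\max}.
\end{aligned}\tag{2}
$$

The lower bounds on $u_{\rm v}$ and $u_\ell$ are positive. The cost and the remaining constraints are linear, describe propulsion and braking, and involve none of $u_{\rm v},u_\ell,y_\ell,x_\ell$. We have corrected the sign in [1, (6g)], since $y_\ell+u_{\rm v}=0$ is incompatible with these lower bounds.

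**Example 2 (series hybrid).** An engine, a battery and an electric machine have convex quadratic models $y_{m,k}=\varphi_m(u_{m,k})$, $m\in\{{\rm f},{\rm bat},{\rm em}\}$. The cost is $\sum_k y_{{\rm f},k}$, and only $u_{\rm bat}$ drives the buffer. There is one conservative and one dissipative node:

$$
y_{{\rm bat},k}+u_{{\rm em},k}=0,\qquad y_{{\rm f},k}+y_{{\rm em},k}+s_{{\rm br},k}=v_{p,k}. \tag{3}
$$

**Example 3.** Take one time step, no buffers, and two converters that share one conservative node:

$$
\min\ y_1+2y_2\quad\text{s.t.}\quad y_1+y_2=3,\quad y_m=u_m^2+u_m,\quad 0\leqslant u_m\leqslant1. \tag{4}
$$

Each $y_m$ ranges over $[0,2]$, and the cost equals $6-y_1$. The optimal value is therefore $4$, attained at $y=(2,1)$.

## III. Solution Framework

The relaxation of (1) is

$$
\text{minimize (1a) subject to (1c)–(1e) and } h_m(x_{m,k},u_{m,k},y_{m,k})\leqslant0\ \text{ for all } m,k. \tag{5}
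$$

Let $p_{\rm NC}$ and $p_{\rm CR}$ be the optimal values of (1) and (5), with the value $+\infty$ for an infeasible problem. Clearly $p_{\rm CR}\leqslant p_{\rm NC}$. We call (5) *exact* if $p_{\rm CR}=p_{\rm NC}$ and, whenever (5) has a solution, it has one that satisfies (1b).

The requirements of [1], imposed at the feasible points of (5), are:

- *i)* $\nabla^2h_m\succeq0$;
- *ii)* $\partial h_m/\partial y<0$;
- *iii)* the entries of $b$ and $G$ are nonnegative;
- *iv)* a node connected to the output of a converter is not connected to that converter's states or inputs;
- *v)* $F+GD$ has rank $J$, where $D=\operatorname{diag}(\partial y_m/\partial u_m)$ and $\partial y_m/\partial u_m=-(\partial h_m/\partial y)^{-1}\partial h_m/\partial u$.

In *iii)*, [1] says "positive" but uses zero entries in its examples. Our results cover both readings. Theorem 5 of [1] asserts that *i)–v)* make (5) exact. It admits conservative nodes, as stated explicitly below [1, (17)].

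### A. Failure of Exactness

**Proposition 4.** *Example 3 satisfies Requirements i)–v), with $b$ and $G$ strictly positive. Its relaxation satisfies the linear independence constraint qualification (LICQ) at every feasible point. Nevertheless, $p_{\rm CR}=3<4=p_{\rm NC}$.*

*Proof.* Here $h_m=u_m^2+u_m-y_m$, $b=[1\ \ 2]^\top$, $G=[1\ \ 1]$ and $E=F=0$, which gives *i)–iv)*. The matrix in *v)* is $[2u_1+1\ \ \ 2u_2+1]$, which has rank one.

The gradients of the active converter constraints and input bounds are linearly independent. The node gradient lies in their span only if both converter constraints are active and both inputs are at a bound. That would give $y_1,y_2\in\{0,2\}$, contradicting $y_1+y_2=3$. Hence LICQ holds.

In the relaxation, $y_2\geqslant u_2^2+u_2\geqslant0$, so the cost $3+y_2$ is at least $3$. The feasible point $u=(0,0)$, $y=(3,0)$ attains this value. ∎

The example also locates the error in [1]. At the relaxed optimum, the node multiplier is $\lambda=-1$ and the converter multipliers are $\mu=b+G^\top\lambda=(0,1)$. Since $y_1$ drops out of the Lagrangian, the proof in [1] chooses it anew so that $h_1=0$. But this forces $y_1\leqslant2$, which breaks the node balance when $y_2=0$.

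### B. Global Solutions by Discarding the Surplus

An output can be lowered if its nodes can absorb the difference. We therefore add the requirement that

- *vi)* no converter output is connected to a conservative node.

The following lemma contains the whole argument.

**Lemma 5.** *Let Requirements i)–iii) hold, and let the output of converter $m$ be connected to no conservative node. Given a feasible point of (5) and a time $k$, one can lower $y_{m,k}$ by some $t\geqslant0$ and adjust $s_k$ so that the point stays feasible and satisfies (1b) for $(m,k)$. The cost falls by $b_mt$.*

*Proof.* For $t\geqslant0$, make the replacement

$$
y_{m,k}\ \to\ y_{m,k}-t,\qquad s_k\ \to\ s_k+tGe_m .
$$

This preserves (1d), because $Ge_m\in\mathcal S$, and lowers the cost by $b_mt$. The only other constraint affected is

$$
g(t):=h_m(x_{m,k},u_{m,k},y_{m,k}-t)\leqslant0,
$$

so it suffices to find a zero of $g$ on $[0,\infty)$. If there were none, $g$ would stay negative and all these points would be feasible. Then *i)* and *ii)* would give $g(t)\geqslant g(0)+tg'(0)$ with $g'(0)>0$, which is positive for large $t$. This is a contradiction. ∎

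**Theorem 6.** *Under Requirements i)–iii) and vi), the relaxation (5) is exact. Every solution of (5) yields a solution of (1) with the same states and inputs. If all entries of $b$ are strictly positive, every solution of (5) already solves (1).*

*Proof.* Apply Lemma 5 once to each pair $(m,k)$. No step disturbs an earlier one, since each output enters only its own converter constraint. Thus every feasible point of (5) becomes a feasible point of (1) with the same states and inputs and no greater cost. This gives $p_{\rm NC}\leqslant p_{\rm CR}$ and turns solutions into solutions. If $b_m>0$, a step with $t>0$ would strictly lower the cost, which is impossible at a solution. ∎

Requirements *iv)* and *v)* were not used. In particular, when all nodes are dissipative, Theorem 6 gives the full conclusion of [1, Theorem 5] from *i)–iii)* alone. The proof also recovers the solution of (1) directly, without the second, regularized solve proposed in [1].

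### C. Necessity of the Added Requirement

Requirement *v)* can hold at a feasible point only if $\operatorname{rank}(F+GD)=J$ for some block-diagonal $D=\operatorname{diag}(D_1,\dots,D_M)$, where each $D_m$ is a row vector of the size of $u_m$. Call a network *admissible* if it satisfies *iii)* and *iv)* and such a $D$ exists. These are the only networks to which [1, Theorem 5] can apply.

**Theorem 7.** *Fix an admissible network. The relaxation is exact for all choices of the remaining data satisfying Requirements i)–v) if and only if Requirement vi) holds.*

*Proof.* Sufficiency is Theorem 6. For necessity, let $G_{jm}>0$ with node $j$ conservative, and choose $D$ such that $H=F+GD$ has rank $J$. Use the linear converters $h_n=D_nu_n-y_n$, $n=1,\dots,M$, so that *i)–v)* hold. Take $K=1$, $x_0=0$, $f_0=0$, $v_0=0$, and bounds $[-1,1]$ on all states and inputs. Fix $L>b_m/G_{jm}$ and set

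$$
a=LH^\top e_j-D^\top b .
$$

Put $r=y-Du$. The converter constraints read $r=0$ in (1) and $r\geqslant0$ in (5), and the node balance reads $Hu+Gr+s=0$. Since $s_j=0$, the cost at a feasible point is

$$
a^\top u+b^\top y=Le_j^\top Hu+b^\top r=(b-LG^\top e_j)^\top r. \tag{6}
$$

The origin is feasible for (1), so $p_{\rm NC}=0$.

As $H$ has full row rank, there is a $q$ with $Hq=-Ge_m$. For small $t>0$, the point $u=tq$, $r=te_m$, $s=0$, $x_1=tBq$ is feasible for (5). By (6), its cost is $t(b_m-LG_{jm})<0$. Hence $p_{\rm CR}<p_{\rm NC}$. ∎

### D. A Criterion for Arbitrary Networks

A particular instance may be exact even though *vi)* fails. To describe when, regard the optimal values as functions of the load sequence $v=(v_k)$. For a sequence $r=(r_k)$ in $\mathbb R^M$, write $Gr=(Gr_k)$.

**Proposition 8.** *Let i) and ii) hold for all real outputs whenever the states and inputs are within their bounds. Then*

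$$
p_{\rm CR}(v)=\inf_{r\geqslant0}\Big\{p_{\rm NC}(v-Gr)+\sum_kb^\top r_k\Big\}. \tag{7}
$$

*Consequently, $p_{\rm CR}(v)=p_{\rm NC}(v)$ if and only if $r=0$ attains this infimum.*

*Proof.* As a function of its output, $h_m$ is strictly decreasing. By the tangent-line bound in the proof of Lemma 5, it tends to $+\infty$ as the output tends to $-\infty$. Thus $h_m\leqslant0$ exactly when the output is a zero of $h_m$ plus a nonnegative number.

It follows that $(x,u,y,s)$ is feasible for (5) with load $v$ exactly when $y=\hat y+r$, where $r\geqslant0$ and $(x,u,\hat y,s)$ is feasible for (1) with load $v-Gr$. The two costs differ by $\sum_kb^\top r_k$. Taking infima gives (7). ∎

In words, the optimal values agree precisely when wasting energy at the converter outputs never pays. In Example 3 it does pay: $r=(1,0)$ gives $p_{\rm NC}(2)+1=3$.

## IV. Exactness for the Vehicle Examples

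Examples 1 and 2 both violate *vi)*. Their relaxations are still exact if the bounds leave room to pass the surplus along. As in Theorem 6, it suffices to turn each relaxed feasible point into a feasible point of no greater cost. We suppress the index $k$.

**Proposition 9.** *In Example 1, suppose that $\overline x_{\rm kin}\leqslant\frac12m_e\overline u_{\rm v}^{\,2}$ and $\underline u_\ell\leqslant1/\overline u_{\rm v}$. Then the relaxation is exact.*

*Proof.* A relaxed feasible point satisfies $\frac12m_eu_{\rm v}^2\leqslant y_{\rm v}=x_{\rm kin}$ and $1/u_\ell\leqslant y_\ell=u_{\rm v}$. At every step, set

$$
u_{\rm v}'=y_\ell'=\sqrt{2x_{\rm kin}/m_e},\qquad u_\ell'=1/u_{\rm v}',
$$

and recompute the elapsed time $x_\ell'$. All equations in (2) now hold. Moreover,

$$
u_{\rm v}\leqslant u_{\rm v}'\leqslant\overline u_{\rm v},\qquad
\underline u_\ell\leqslant1/\overline u_{\rm v}\leqslant u_\ell'\leqslant1/u_{\rm v}\leqslant u_\ell ,
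$$

and so $0\leqslant x_\ell'\leqslant x_\ell$. All bounds therefore hold, while the cost and the remaining constraints are unchanged. ∎

**Proposition 10.** *In Example 2, suppose that $\varphi_{\rm em}$ is nonincreasing on $[\underline u_{\rm em},\overline u_{\rm em}]$ and that $-\varphi_{\rm bat}\leqslant\overline u_{\rm em}$ on $[\underline u_{\rm bat},\overline u_{\rm bat}]$. Then the relaxation is exact.*

*Proof.* At every step, set $y_{\rm bat}'=\varphi_{\rm bat}(u_{\rm bat})\leqslant y_{\rm bat}$ and $u_{\rm em}'=-y_{\rm bat}'$. Then $u_{\rm em}\leqslant u_{\rm em}'\leqslant\overline u_{\rm em}$, and hence

$$
\varphi_{\rm em}(u_{\rm em}')\leqslant\varphi_{\rm em}(u_{\rm em})\leqslant y_{\rm em}.
$$

The new point is feasible for the relaxation, has the same cost, and satisfies the battery equation. The other two outputs are connected only to the dissipative node in (3), so Lemma 5 restores their equations. ∎

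The first proposition asks that the speed limit also be imposed on the kinetic energy, and that the lower bound on $u_\ell$ add no further restriction. The second asks that the electric machine be monotone and able to accept all the power the battery can deliver.

## V. Conclusion

In this paper, we have shown that the five requirements of [1] do not guarantee an exact relaxation. Exactness does follow from the first three when converter outputs are connected only to dissipative nodes. The proof lowers each output until its converter equation holds and discards the difference. For every other admissible network, some instance has a relaxation gap. Exactness then depends on further data, such as the bounds used in the two vehicle examples.

## References

[1] Y. J. J. Heuts and M. C. F. Donkers, "A modelling framework for energy-management and eco-driving problems using convex relaxations," arXiv:2405.00447, 2024.

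[2] B. Egardt, N. Murgovski, M. Pourabdollah, and L. Johannesson, "Electromobility studies based on convex optimization: Design and control issues regarding vehicle electrification," *IEEE Control Systems Magazine*, vol. 34, no. 2, pp. 32–49, 2014.

[3] N. Murgovski, L. Johannesson, X. Hu, B. Egardt, and J. Sjöberg, "Convex relaxations in the optimal control of electrified vehicles," in *Proc. American Control Conference*, 2015, pp. 2292–2298.

[4] T. Romijn, M. Donkers, J. Kessels, and S. Weiland, "A distributed optimization approach for complete vehicle energy management," *IEEE Trans. Control Systems Technology*, 2018.

[5] G. P. Padilla, G. Belgioioso, and M. Donkers, "Complete vehicle energy management using adaptive primal-dual operator splitting," *Automatica*, 2022.

[6] S. Ebbesen, M. Salazar, P. Elbert, C. Bussi, and C. H. Onder, "Time-optimal control strategies for a hybrid electric race car," *IEEE Trans. Control Systems Technology*, 2017.

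[7] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[8] S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi, "A tutorial on geometric programming," *Optimization and Engineering*, vol. 8, no. 1, pp. 67–127, 2007.

[9] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification (Parts I, II)," *IEEE Trans. Power Systems*, 2013; arXiv:1204.4865.

[10] S. Liu, Z. Li, and Y. Guo, "A necessary and sufficient condition for exact relaxation of energy storage power dispatch," arXiv:2607.21902, 2026.
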